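# Exact Asymptotics of Checking Test Complexity for Almost All Cographs

Claude

*Autonomous unpublished manuscript*

***Abstract*—A checking test for a cograph is a set of vertex pairs whose adjacencies tell it apart from all other cographs on the same vertices. Zubkov, Chistikov and Voronenko proved that almost all cographs on $n$ vertices have tests of length $O(n\log n)$ and conjectured that this order is optimal. We show that the true value is $(\mu+o(1))n$, where $\mu=2\ln2+\ln^22/(2\ln2-1)\approx2.63$, and that the fluctuations are Gaussian. We also find the logarithmic asymptotics of the fraction of exceptional cographs at every threshold above the range of these fluctuations. Finally, we prove that almost all read-once functions over any finite basis containing the constants, negation, conjunction and disjunction have tests of length $O(n)$.**

***Keywords*—cograph, checking test, complexity, teaching, large deviations, read-once Boolean function.**

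## I. Introduction

Suppose that an object from a known class is hidden from us, and somebody claims to know which object it is. A checking test is a list of questions whose answers either confirm or refute this claim. In learning theory, such a list together with the answers is called a teaching sequence [6].

The objects of this paper are *cographs*, that is, graphs with no induced path on four vertices [3]. A set $F$ of vertex pairs is a *checking test* for a cograph $G$ iff every other cograph on the same vertices differs from $G$ on some pair in $F$. The least possible *length* $|F|$ is the *checking test complexity* of $G$. For $n\ge2$ vertices it ranges from $2n-3$ to $\binom n2$.

Let $\nu_n$ be the complexity of a uniformly random cograph on the vertices $x_1,\dots,x_n$. A property holds for *almost all* cographs iff its probability tends to 1. Zubkov, Chistikov and Voronenko [17] proved that $\nu_n\le(4+o(1))n\log_2n$ for almost all cographs, and conjectured that only the constant factor can be improved. We know of no later improvement. Our first theorem disproves the conjecture and gives the exact asymptotics. Put $\lambda=\ln2$, $\rho=2\lambda-1$ and
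$$\mu=2\lambda+\frac{\lambda^2}{\rho}=2.6300\ldots,\qquad \sigma^2=\lambda\rho(4-\lambda)+\frac{\lambda^4}{\rho^2}=2.4323\ldots$$

*Theorem 1:* Almost all cographs on $n$ vertices have checking test complexity $(\mu+o(1))n$. Moreover, $(\nu_n-\mu n)/(\sigma\sqrt n)$ converges in distribution to the standard normal law.

The next question is how many cographs are exceptional. In [17], the fraction with complexity above $4(c+1)n\log_2n$ is bounded by $O(n^{-c})$. We answer the question for all thresholds up to $\binom n2$. Define
$$\psi(x)=\sqrt{2x\ln x\,\ln\ln x}$$
for $x\ge e$, and $\psi(x)=0$ for $0\le x<e$.

*Theorem 2:* Suppose that $x=x(n)$ satisfies $x/\sqrt n\to\infty$ and $\mu n+x\le\binom n2$. Put $x_*=n^2\ln\ln n/\ln n$. Then
$$-\ln\mathbf P(\nu_n\ge\mu n+x)\sim
\begin{cases}
\displaystyle\min_{0\le t\le1}\left(\frac{(1-t)^2x^2}{2\sigma^2n}+\sqrt t\,\psi(x)\right),&x\le x_*,\\[3mm]
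\left(n-\sqrt{n^2-2x}\right)\ln n+n\ln\ln n,&x\ge x_*.
\end{cases}$$

For instance, for fixed $\varepsilon>0$ the fraction of cographs with complexity at least $(\mu+\varepsilon)n$ is
$$\exp\left(-(1+o(1))\sqrt{2\varepsilon n\ln n\,\ln\ln n}\right).$$

Tests for cographs were introduced as a tool for testing Boolean functions. A function is *read-once* over a basis $B$ iff some formula over $B$ computes it using each variable at most once. A checking test for such a function, assumed to depend on all its variables, is a set of input vectors on which no other read-once function of these variables agrees with it. The competing functions are called *alternatives* and may have inessential variables.

In [17], an $O(n\log n)$ bound is deduced for almost all read-once functions over $\{\vee,\oplus\}$, and analogous bounds are expected for wider bases. We obtain a linear bound in both settings. Let $B_l$ consist of all functions of at most $l$ variables.

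*Theorem 3:* Let $l\ge3$ and $\{0,1,\neg,\wedge,\vee\}\subseteq B\subseteq B_l$. Almost all read-once functions over $B$ depending on $x_1,\dots,x_n$ have checking tests of length $O(n)$, even if all read-once functions over $B_l$ are admitted as alternatives.

## II. Preliminaries and related results

Cographs correspond bijectively to *cotrees* [3]. A cotree is a rooted tree whose leaves are the vertices of the graph. Its internal nodes have at least two children each and are properly coloured with 0 and 1. Two vertices are adjacent iff their lowest common ancestor has colour 1.

Let $\deg v$ be the number of children of a node $v$, and put $b(v)=\max(\deg v-1,0)$. In a tree with $n$ leaves, $\sum_vb(v)=n-1$. Voronenko and Chistikov [16] (see also [17, formula (1)]) showed that the cograph with cotree $T$ has checking test complexity
$$\nu(T)=\sum_{(v,u)}b(v)b(u)+\frac12\sum_vb^2(v)+\frac{n-1}2,\tag{1}$$
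where $(v,u)$ runs over the edges of $T$, with $v$ the parent of $u$. Equivalently,
$$\nu(T)=\sum_{(v,u)}b(v)\left(b(u)+\tfrac12\right).\tag{2}$$

For $n\ge2$ each tree has exactly two colourings, so colours can be ignored. Let $\xi$ be a random variable with distribution
$$p_0=p=\rho/\lambda,\qquad p_1=0,\qquad p_k=\lambda^{k-1}/k!\quad(k\ge2).$$
Its mean is 1, and its $j$th factorial moment is $2\lambda^{j-1}$ for $j\ge2$. Consider the ordered Galton–Watson tree in which the degrees are independent copies of $\xi$. Let $\pi_n$ be the probability that it has $n$ leaves, and let $T_n$ be the tree conditioned on this event.

Pitman and Rizzolo [11, Theorem 1] proved that labeling the leaves of $T_n$ at random and forgetting the order gives a uniformly random uncoloured cotree. Thus we may take $\nu_n=\nu(T_n)$. For an ordered tree $T$ with $n$ leaves and no node of degree 1,
$$\mathbf P(T_n=T)=\frac{\rho^n}{\lambda\pi_n}e^{-H(T)},\qquad H(T)=\sum_v\ln\big((\deg v)!\big).\tag{3}$$

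Branching processes were applied to random cographs by Stufler [14]. For trees conditioned on the total number of nodes, normal limit laws for local parameters are due to Janson [8] and, for subtree counts, to Rakotoniaina and Ralaivaosaona [12]. Thévenin [15] treats degree counts under conditioning on the number of leaves. Theorem 1 is a result of the same kind.

For sums of independent variables, the competition between a Gaussian deviation and one large summand goes back to Nagaev [10]; see also Brosset, Klein, Lagnoux and Petit [1]. We borrow the truncation method of this theory. The additional work in Theorem 2 lies in finding $\psi$, handling the conditioning, and analysing the range $x\ge x_*$.

For read-once functions we use three known results.

- Read-once functions over $\{\vee,\oplus\}$ correspond bijectively to cotrees. The function with cotree $T$ has a test of length at most $\nu(T)+n+1$ against alternatives over $B_2$ [16], [17].
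- For $l\ge3$, every read-once function over $B_l$ depending on $n$ variables has a test of length at most $(2n)^l$ against alternatives over $B_l$. This is due to Chistikov [2]. The order $n^l$ is attained by the $n$-ary disjunction.
- Call a set $U$ of variables a *module* of $f$ iff $f=F(h(U),\text{other variables})$ for some Boolean functions $F$ and $h$. A function of at least three variables is *prime* iff its only nonempty modules are the singletons and the set of all variables. Every function $f$ depending on all its variables is represented by a tree $T_f$ with literals of distinct variables at the leaves. Its internal nodes carry prime functions or symbols $\wedge,\vee,\oplus$ of arity at least two, and equal symbols are never adjacent. By Kuznetsov's theorem [9] (see [2]), this tree is unique, and the function computed at each node is unique up to negation.

## III. A probabilistic argument on cotrees

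We proceed in three steps. First we cut the tree into independent pieces over which $\nu$ is additive. Then we estimate the tail and the first two moments of the contribution of one piece. Finally we pass to the conditioned tree $T_n$.

Call a node *binary* iff it has two children. Let $v$ be the root or a binary node. The *block* of $v$ is the part of the tree reached by moving down from $v$ and stopping at leaves and at binary nodes other than $v$. These binary nodes are the *stubs* of the block. They keep their values $\deg=2$ and $b=1$.

For a block $\beta$, let $|\beta|$, $\ell$ and $s$ be its numbers of nodes, leaves and stubs; stubs do not count as leaves. Let $\nu(\beta)$ be the sum (2) over the edges of $\beta$. Every edge lies in exactly one block, so $\nu(T)=\sum_\beta\nu(\beta)$.

The unconditioned tree is obtained from its *root block* by repeatedly attaching independent, identically distributed *ordinary blocks* to the stubs. An ordinary block consists of a binary root and two independent *stopped trees*, which are Galton–Watson trees whose binary nodes are not expanded. A stopped tree has mean offspring $1-2p_2=1-\lambda$, and hence mean size $1/\lambda$.

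By (3), large degrees are unlikely. The first lemma compares their cost with their effect on $\nu$. Let $H_K$ be the part of the sum $H$ taken over nodes of degree greater than $K$.

*Lemma 1:* Let $\beta$ be a block or a tree with at most $S$ nodes, and put $\omega=\ln S/(\ln\ln S)^2$. Let $A_1$ be the sum of the values $b(v)$ exceeding $S/\ln^2S$, and $A_2$ the sum of those in $(\omega,S/\ln^2S]$. For fixed $K$ and $S\to\infty$, uniformly in $\beta$,

(a) $H_K(\beta)\ge(1-o(1))(A_1\ln S+A_2\ln\ln S)$;

(b) $\nu(\beta)\le A_1A_2+O(\omega A_1^2+S^2/\ln^2S)$;

(c) if $\beta$ is a tree with $n$ leaves, then $\nu(\beta)\le A_1n-A_1^2/2+O(S^2/\ln^2S)$.

*Proof:* Part (a) follows from $\ln((b+1)!)\ge b(\ln b-1)$, since $\ln(S/\ln^2S)\sim\ln S$ and $\ln\omega\sim\ln\ln S$.

Call the nodes counted in $A_1$ *large*. The edges whose upper end is not large contribute $O(S^2/\ln^2S)$ to (2). The large nodes have at most $2A_1$ children in total, so the sum of $b(u)+\frac12$ over these children is at most $A_1+A_2+2A_1(\omega+\frac12)$. In (2), each of these terms is multiplied by at most $A_1$. This gives (b).

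In (1), the terms involving only large nodes sum to at most $A_1^2/2$. Those involving one large node and one other node sum to at most $A_1(n-A_1)$. The remaining terms are $O(S^2/\ln^2S)$, which gives (c). ∎

*Lemma 2:* For any $0<\alpha<1$ and $C>0$ there exists $\eta>0$ such that, both for an ordinary block and for the root block,
$$\mathbf E\exp\big(\alpha\psi(\nu(\beta)+C|\beta|)+\eta|\beta|\big)<\infty.$$

*Proof:* Fix $\alpha'\in(\alpha,1)$. The function $p_0+p_2+\sum_{k\ge3}p_kt^k$ equals 1 at $t=1$ and has derivative $1-\lambda$ there. It is therefore less than $t$ for some $t>1$. Since $\sum p_k(k!)^{\alpha'}t^k$ converges, there exist $K\ge2$ and $\eta>0$ with
$$e^{2\eta}\Big(p_0+p_2+\sum_{3\le k\le K}p_kt^k+\sum_{k>K}p_k(k!)^{\alpha'}t^k\Big)\le t.$$
By induction on $j$, the stopped trees of height at most $j$ contribute at most $t$ to the mean of $\exp(\alpha'H_K+2\eta|\beta|)$. So this mean is finite for a stopped tree, and hence for both kinds of blocks.

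Put $y=\alpha'H_K(\beta)+\eta|\beta|$ and apply Lemma 1 with $S=y/\eta$. As $y\to\infty$, part (a) gives
$$A_1\ln y+A_2\ln\ln y\le(1+o(1))\,y/\alpha'.$$
Part (b) and the inequality of arithmetic and geometric means then yield
$$\nu(\beta)+C|\beta|\le(1+o(1))\frac{(y/\alpha')^2}{4\ln y\,\ln\ln y}.$$
The value of $\psi$ at the right-hand side is $(1+o(1))y/\alpha'$. Hence $\alpha\psi(\nu(\beta)+C|\beta|)\le y+O(1)$ for all blocks, and the lemma follows. ∎

*Lemma 3:* There exists a constant $\kappa$ such that, for an ordinary block, the variable
$$X(\beta)=\nu(\beta)-\mu\ell+\kappa(s-1)$$
satisfies $\mathbf EX=\mathbf E[X(s-1)]=0$ and $\mathbf EX^2=\sigma^2\,\mathbf E\ell$. Also $\mathbf Es=1$.

*Proof:* Let $U$ be the set of non-root nodes of the block, so that $\mathbf E|U|=2/\lambda$. Reveal their degrees in breadth-first order. Each is a fresh copy of $\xi$, so Wald's identity gives $\mathbf Es=1$ and $\mathbf E\ell=2p/\lambda$.

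Let $a(u)$ be the value of $b$ at the parent of $u$. For any function $\varphi$,
$$\sum_{u\in U}\varphi(a(u))=\sum_{u\in U}\deg u\cdot\varphi(b(u))-2(s-1)\varphi(1).\tag{4}$$
For polynomial $\varphi$, the mean of this sum is thus $(2/\lambda)\mathbf E\varphi(a)$, where $\mathbf P(a=k-1)=kp_k$. We take $a$ independent of $\xi$. Note that $\mathbf Ea=2\lambda$ and $\operatorname{Var}a=2\lambda(1-\lambda)$.

Write $b_k=k-1+\mathbf 1_{k=0}$ and define
$$g(k)=(1+2p)\binom k2-\frac\lambda p\mathbf 1_{k=0}-2\lambda p-\gamma(k-1),$$
$$D(j,k)=(j-2\lambda)(b_k-p)+g(k),$$
where $\gamma$ is chosen to make $g(\xi)$ and $\xi$ uncorrelated. Since $\mathbf Eb_\xi=p$ and $\mathbf Eg(\xi)=0$, we have $\mathbf ED(j,\xi)=0$ for every $j$. Using $\mu=2\lambda+\lambda/p$, we can rewrite $D$ as
$$D(j,k)=j(b_k+\tfrac12)-\mu\mathbf 1_{k=0}+(p+\tfrac12)\big(k(k-1)-j\big)-(\gamma+2\lambda)(k-1).$$
By (4) with $\varphi(j)=j$ and with $\varphi=1$,
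$$\sum_{u\in U}D(a(u),\deg u)=X,\qquad\sum_{u\in U}(\deg u-1)=2(s-1),$$
where $\kappa=2p+1-2\gamma-4\lambda$.

The value $a(u)$ is known before $\deg u$ is revealed. So these are sums of martingale differences, and their expected sums of squares are finite. Hence $\mathbf EX=0$ and
$$\mathbf E[X(s-1)]=\tfrac1\lambda\mathbf E[D(a,\xi)(\xi-1)]=0,$$
$$\mathbf EX^2=\tfrac2\lambda\big(\operatorname{Var}a\operatorname{Var}b_\xi+\operatorname{Var}g(\xi)\big).$$

It remains to substitute the moments of $\xi$. We have $\operatorname{Var}b_\xi=2\lambda-p-p^2$. After their linear regressions on $\xi$ are subtracted, $\binom\xi2$ and $\mathbf 1_{\xi=0}$ have variances $\lambda/2$ and $p(1-p)-p^2/(2\lambda)$, and covariance $p(1-\lambda)/2$. Therefore
$$\operatorname{Var}g(\xi)=2\lambda p^2+2\lambda^2p-\lambda+\lambda^2/p,$$
$$\operatorname{Var}a\operatorname{Var}b_\xi+\operatorname{Var}g(\xi)=(4-\lambda)\rho^2+\lambda^3/\rho=p\sigma^2,$$
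as required. ∎

Define $X$ for the root block by the same formula. Given a threshold $M$, consider the following sums over the blocks of $T_n$:
$$Y=\sum_{X\le M}X,\qquad W=\sum_{X>M}X,\qquad Z=\sum_{X>M}\psi(X).$$
Since $\sum(s-1)=-1$, and $\psi(y)/y$ decreases for large $y$, for large $M$ we have
$$\nu_n-\mu n=Y+W+\kappa,\qquad W\ge0,\qquad Z\ge\psi(W).\tag{5}$$

*Lemma 4:* Fix $0\le\alpha<1$. Suppose that $M=M(n)\ge n^{1/4}$ and that $\theta=\theta(n)$ satisfies $|\theta|\le\psi(M)/(2M)$ for large $n$. Then
$$\ln\mathbf Ee^{\theta Y+\alpha Z}=(1+o(1))\,\sigma^2\theta^2n/2+o(1).$$
Furthermore, $n^{3/2}\pi_n$ tends to a positive constant.

*Proof:* Put $h(\beta)=\theta X$ if $X\le M$, and $h(\beta)=\alpha\psi(X)$ otherwise. Note that $\theta\to0$. For $X\ge0$ and large $n$ we have $|h|\le\max(\alpha,\frac12)\psi(X)+1$. For $X<0$ we have $|h|=O(|\theta||\beta|)$.

By Lemma 2, there is an $\eta>0$ such that $e^{|h|+\eta|\beta|}$, multiplied by any fixed power of $|\beta|$, has an integrable majorant independent of $n$. This justifies the expansions and limits below. As $|X|=O(|\beta|^2)$, it also shows that the event $X>M$ contributes only $o(1/n)$ to these expansions.

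*Step 1: a change of measure.* For an ordinary block put
$$F(y,z)=\mathbf Ee^{h+y\ell+z(s-1)}.$$
By Lemma 3 and Taylor's formula,
$$F(0,0)-1=\tfrac12\theta^2\mathbf EX^2+o(\theta^2+1/n),\qquad F_z(0,0)=O(\theta^2)+o(1/n).$$
Near the origin, the map $(F-1,F_z)$ and its derivatives converge uniformly to those for $h=0$. The limit map vanishes at the origin. Its Jacobian there is triangular, with first row $(\mathbf E\ell,0)$ and second diagonal entry $\operatorname{Var}s>0$. By the inverse function theorem, the equations $F=1$, $F_z=0$ have a solution with $y,z=O(\theta^2)+o(1/n)$. The first equation gives
$$-y=(1+o(1))\,\sigma^2\theta^2/2+o(1/n).\tag{6}$$

Multiplying the probability of each ordinary block by $e^{h+y\ell+z(s-1)}$ now defines a probability law $\mathbf Q$ under which $s$ has mean 1. Let $q(r,m)$ be the probability that a forest grown from $r$ stubs with $\mathbf Q$-distributed blocks has $m$ leaves.

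If the root block of a tree with $n$ leaves has parameters $s_0,\ell_0$, then the other blocks satisfy $\sum\ell=n-\ell_0$ and $\sum(s-1)=-s_0$. Hence
$$\pi_n\,\mathbf Ee^{\theta Y+\alpha Z}=e^{-yn}\,\mathbf E_{\rm root}\big[e^{h+y\ell+zs}q(s,n-\ell)\big].\tag{7}$$

*Step 2: estimating $q$.* For $r,m\ge1$, the cycle lemma (the Otter–Dwass formula [5]) gives
$$q(r,m)=\sum_{N\ge1}\frac rNP_N,$$
where $P_N$ is the probability that $N$ independent $\mathbf Q$-blocks have $N-r$ stubs and $m$ leaves in total.

The $\mathbf Q$-laws of $(s,\ell)$ converge to the original law and have a uniformly bounded exponential moment. The support of the original law contains $(1,1)$, $(0,4)$ and $(0,5)$, whose differences generate $\mathbb Z^2$. For large $n$, the characteristic functions are therefore bounded in modulus by $e^{-c_0|\zeta|^2}$ for $\zeta\in[-\pi,\pi]^2$, with $c_0>0$ fixed. Fourier inversion gives the two-dimensional local limit theorem, and the bound $O(1/N)$ on point probabilities, uniformly in $n$.

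Let $\bar\ell$ be the $\mathbf Q$-mean of $\ell$, and put $\Delta=|m-N\bar\ell|$. On the event defining $P_N$, the number of leaves in one half of the blocks deviates from its mean by at least $\Delta/2$. Apply Chebyshev's inequality to this half and the bound $O(1/N)$ to the other. Together with $P_N=O(1/N)$, this gives
$$P_N=O\big(1/(N+\Delta^2)\big).$$

It follows that $q(r,m)=O(rm^{-3/2})$. It also follows that the terms with $\Delta>R\sqrt m$ contribute $O(rm^{-3/2}/R+rm^{-2}\ln m)$. For fixed $r$ and $R$, the local limit theorem turns the remaining terms into a Riemann sum of a Gaussian density. Letting $R\to\infty$, we obtain
$$n^{3/2}q(r,n-j)\to cr$$
for fixed $r$ and $j$, where $c>0$ depends only on the original law. This also holds, trivially, for $r=0$.

*Step 3: conclusion.* Treating $\ell\le n/2$ and $\ell>n/2$ separately, we see that $n^{3/2}q(s,n-\ell)=O(s+\ell^{3/2})$. By dominated convergence, the right-hand side of (7) is asymptotic to $e^{-yn}n^{-3/2}c\,\mathbf E_{\rm root}s$. The case $h=0$ gives the claim about $\pi_n$. Dividing by $\pi_n$ and using (6) completes the proof. ∎

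## IV. Tight bounds on checking test complexity

*Proof of Theorem 1:* Apply Lemma 4 with $M=n^{1/4}$. For $\alpha=0$ and $\theta=t/\sqrt n$, it gives $\mathbf Ee^{tY/\sqrt n}\to e^{\sigma^2t^2/2}$ for every real $t$. So $Y/(\sigma\sqrt n)$ is asymptotically standard normal. For $\alpha=1/2$ and $\theta=0$, it gives $\mathbf P(W>0)=O(e^{-\psi(M)/2})=o(1)$. The theorem now follows from (5). ∎

We turn to Theorem 2 and assume its conditions on $x$. Write
$$P=\mathbf P(\nu_n\ge\mu n+x),\qquad\Phi=\frac{x^2}{2\sigma^2n},\qquad\Psi=\psi(x),$$
$$I=\min_{0\le t\le1}\big((1-t)^2\Phi+\sqrt t\,\Psi\big).$$
Observe that $I\le\min(\Phi,\Psi)\le4I$. In particular, $I\to\infty$.

*Lemma 5:* $-\ln P\ge(1-o(1))I$.

*Proof:* Fix $\alpha\in(0,1)$ and a small $\varepsilon>0$ with $1/\varepsilon$ an integer. Put $M=\varepsilon^2x/25$. Split the event $\nu_n\ge\mu n+x$ according to the largest $t\in\{0,\varepsilon,\dots,1-\varepsilon\}$ with $W\ge tx$. For a given $t$, put
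$$\tau=1-t-\varepsilon,\qquad\theta=\min\left(\frac{\tau x}{\sigma^2n},\frac{2\Psi}{\varepsilon x}\right).$$
Lemma 4 applies, because $\psi(M)/(2M)\sim5\Psi/(2\varepsilon x)$.

By (5), either $\tau=\theta=0$, or $\tau\ge\varepsilon$ and $Y\ge\tau x-\kappa$. In both cases
$$\theta Y+\alpha Z\ge\theta\tau x+\alpha\psi(tx)-o(1).$$
Since $\sigma^2\theta^2n\le\theta\tau x$, Markov's inequality bounds the probability of this part of the event by $e^{-E+o(1)}$, where
$$E=(\alpha-o(1))\big(\theta\tau x/2+\sqrt t\,\Psi\big)\ge(\alpha-o(1))\min\big(\tau^2\Phi+\sqrt t\,\Psi,\ \Psi\big).$$

Compare $\tau^2\Phi+\sqrt t\,\Psi$ with the expression defining $I$ at the points $t$ and $t+\varepsilon$. This gives
$$\tau^2\Phi+\sqrt t\,\Psi\ge I-\min(2\varepsilon\Phi,\sqrt\varepsilon\,\Psi)\ge(1-8\sqrt\varepsilon)I.$$
Also $\Psi\ge I$. Sum over the $1/\varepsilon$ values of $t$, and then let $\varepsilon\to0$ and $\alpha\to1$. ∎

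*Lemma 6:* If $x\le x_*$, then $-\ln P\le(1+o(1))I$.

*Proof:* We describe two ways of producing the excess $x$ and then combine them.

First let $x\le n^{3/4}$. Lemma 4 with $M=n^{1/4}$, $\alpha=0$ and $\theta=tx/n$ gives $(n/x^2)\ln\mathbf Ee^{\theta Y}\to\sigma^2t^2/2$ for every real $t$. By the Gärtner–Ellis theorem [4, Theorem 2.3.6], $Y/x$ satisfies the large deviation principle with speed $x^2/n$ and rate function $y^2/(2\sigma^2)$. Since $W\ge0$, for every fixed $\tau\ge0$ we obtain
$$\mathbf P(\nu_n\ge\mu n+\tau x)\ge e^{-(\tau^2+o(1))\Phi}.\tag{8}$$

Now let $x\le x_*$ be arbitrary. Fix $t\in[0,1]$ and $\varepsilon\in(0,1/4)$, and put
$$m=\left\lfloor\frac{(1-2\varepsilon)\ln x}{2\ln\ln x}\right\rfloor,\qquad k=\left\lceil\sqrt{(t+\varepsilon)x/m}\right\rceil,\qquad n'=n-k(m+1).$$
Then $n-n'=o(x)$. The condition $x\le x_*$ gives $(n-n')^2\le(1-\varepsilon+o(1))n^2$, so $n'=\Theta(n)$.

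Consider the trees in which the root has $k+1$ children, each of the first $k$ has exactly $m+1$ children, all leaves, and the last is the root of an arbitrary tree $T'$ with $n'$ leaves. The probability that $T_n$ has this form is
$$p_{k+1}\big(p_{m+1}p^{m+1}\big)^k\,\frac{\pi_{n'}}{\pi_n}=e^{-k\ln k-km\ln m+O(km)}\ge e^{-(1+o(1))k\ln x}.$$
Given this form, $T'$ is distributed as $T_{n'}$. By (2),
$$\nu_n\ge\nu(T')+k^2m\ge\nu(T')+(t+\varepsilon)x.$$
The term $\varepsilon x$ absorbs $\mu(n-n')$. Therefore
$$-\ln P\le(1+o(1))\sqrt{\frac{t+\varepsilon}{1-2\varepsilon}}\;\Psi-\ln\mathbf P\big(\nu_{n'}\ge\mu n'+(1-t)x\big).\tag{9}$$

Passing to subsequences, assume that $\Phi/\Psi\to r\in[0,\infty]$. If $r<\infty$, then $x\le n^{2/3+o(1)}$ and $n'\sim n$.

- If $r=0$, then $I=\Phi$ for large $n$. Use (8) with $\tau=1$.
- If $0<r<\infty$, choose $t$ minimizing $r(1-t)^2+\sqrt t$. Estimate the last term of (9) by (8).
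- If $r=\infty$, then $I\sim\Psi$. Take $t=1$; the last term of (9) is bounded, by Theorem 1.

In the last two cases, letting $\varepsilon\to0$ finishes the proof. ∎

For $x\ge x_*$ this construction runs out of leaves, and the answer changes. Put
$$A(x)=n-\sqrt{n^2-2x},\qquad J=A(x)\ln n+n\ln\ln n.$$

*Lemma 7:* If $x\ge x_*$, then $-\ln P\sim J$.

*Proof:* There are $e^{O(n)}$ ordered trees with at most $2n$ nodes, and $n=o(J)$. By (3), it suffices to show that the minimum of $H(T)$ subject to $\nu(T)\ge\mu n+x$ is asymptotic to $J$.

The function $A$ is the inverse of $k\mapsto kn-k^2/2$ on $[0,n]$. The identity
$$A(x)=\frac{2x/n}{1+\sqrt{1-2x/n^2}}$$
shows that $x'\sim x$ implies $A(x')\sim A(x)$.

For the upper bound on the minimum, take the least $k\le n-1$ with $kn-k(k+1)/2\ge\mu n+x$. Then $k\sim A(x)\ge n\ln\ln n/\ln n$. Give the root $k+1$ children and distribute the $n$ leaves among them as evenly as possible. A child receiving a single leaf is that leaf itself. The edges at the root contribute $kn-k(k+1)/2$ to (2), while
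$$H\le(k+1)\ln n+n\ln\lceil n/(k+1)\rceil\le(1+o(1))J.$$

For the lower bound, let $\nu(T)\ge x$ and apply Lemma 1 with $S=2n$. Since $n^2/\ln^2n=o(x)$, part (c) gives $A_1\ge(1-o(1))A(x)$. Passing to subsequences, assume that the ratio $A_1\ln n/(n\ln\ln n)$ either tends to infinity or is bounded. In the first case, part (a) already gives $H\ge(1-o(1))J$.

In the second case $x=o(n^2)$, so $A(x)\sim x/n$. Also $\omega A_1^2=O(n^2/\ln n)=o(x)$, so part (b) gives $A_1A_2\ge(1-o(1))x$. By part (a),
$$H\ge(1-o(1))\left(\frac{x\ln n}{A_2}+A_2\ln\ln n\right).$$
As $x\ge x_*$, the expression in parentheses decreases in $A_2$ on $(0,n]$. Its value at $A_2=n$ is asymptotic to $J$. ∎

Theorem 2 follows from Lemmas 5, 6 and 7. Theorem 1 and the bound $\nu(T)+n+1$ from Section II also give the following.

*Corollary 1:* Almost all read-once functions of $n$ variables over $\{\vee,\oplus\}$ have checking tests of length at most $(\mu+1+o(1))n<3.64\,n$, even against alternatives over $B_2$.

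## V. Read-once functions over wider bases

Fix $l\ge3$, and let $L(f)$ be the least length of a test for $f$ against alternatives over $B_l$. This number is unchanged by negating or renaming variables and by negating $f$. In place of formula (1), we show that it suffices to test a neighbourhood of each node of $T_f$. Recovering a tree from its local pieces is a familiar idea in phylogenetics [7], and for $B_2$ a local bound on test length is given in [16].

Attach an extra leaf $o$, standing for the output, above the root of every formula tree. Two bipartitions of the leaves *cross* iff each side of one meets each side of the other. We need the following observation.

(∗) *The bipartition formed by a module of $f$ and its complement crosses no bipartition given by an edge of $T_f$.*

Indeed, let $f=F(h(U),\dots)$. Then $T_f$ is obtained by substituting the tree of $h$ or $\bar h$ into that of $F$, and merging the two nodes at the junction if they carry the same symbol. So $U$ is the union of the leaf sets of some children of one node.

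For a connected set $Q$ of internal nodes of $T_f$, let $f_Q$ be the function computed by these nodes alone. Up to negations, it is a *projection* of $f$, that is, a result of substituting constants. To see this, choose a *representative* leaf in each component of $T_f-Q$, taking $o$ in the upper component. In each lower component, fix the other variables so that it computes a literal of its representative. Fix the variables of the upper component so that $f$ depends on the top node of $Q$.

*Lemma 8:* Let $f$ be read-once over $B_l$, and let $v_1v_2$ be an edge between internal nodes of $T_f$. Let $Q_i$ consist of the internal nodes that lie on the side of $v_i$ or within distance $l$ of $v_i$. Then
$$L(f)\le L(f_{Q_1})+L(f_{Q_2}).$$

*Proof:* Let $v_1$ be the child, and let $V_i$ be the set of leaves on the side of $v_i$. The projection $f_i$ corresponding to $Q_i$ retains $V_i$ and a set of representatives $R_{3-i}\subseteq V_{3-i}$. Note that $o\in R_2$ and $|R_1|\ge2$. Each leaf $x\in V_j$ has a representative $x'\in R_j$.

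Extend shortest tests for $f_1$ and $f_2$ by the constants defining these projections. Suppose that an alternative $g$ agrees with $f$ on all resulting vectors. Then the corresponding projections of $g$ equal $f_1$ and $f_2$. In particular, $g$ depends on all variables.

Let $\Gamma$ be the tree of a read-once formula for $g$ over $B_l$, with constants absorbed into the gates. The variables below a node of $\Gamma$ form a module of $g$, and so restrict to a module of $f_i$. By (∗), no edge of $\Gamma$ crosses an edge of $T_{f_i}$ on the leaves of $T_{f_i}$.

Let $c$ be the lowest common ancestor of $R_1$ in $\Gamma$. Call the components of $\Gamma-c$ *branches*; there are at most $l+1$ of them. No branch meets both $R_1$ and $R_2$. Indeed, the upper branch misses $R_1$. A lower branch misses $o$ and some element of $R_1$, so if it met both sets, it would cross the edge $v_1v_2$ of $T_{f_1}$.

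We claim that every leaf $x\in V_j$ lies in the same branch as $x'$. Suppose not. The component of $T_f-Q_{3-j}$ containing $x$ and $x'$ then has an internal node. So the path from this component to $v_{3-j}$ passes through $l$ nodes $u_1,\dots,u_l=v_j$. A third edge at each $u_i$ leads to a representative $z_i\in R_j$. Take any $y\in R_{3-j}$. The $l+3$ leaves
$$x,\ x',\ z_1,\ \dots,\ z_l,\ y$$
all belong to $T_{f_j}$, and some branch $U$ contains two of them.

The leaves $x,x'$ lie in different branches, and so do $z_l,y$. Hence the two leaves in $U$ form neither of these pairs. Some edge of the path therefore separates them, with $x,x'$ on one side and $z_l,y$ on the other. But $U$ misses one of $x,x'$ and one of $z_l,y$. So $U$ crosses this edge, and the contradiction proves the claim.

Consequently, the leaves of each branch lie entirely in $V_1$ or entirely in $V_2$. Thus $V_1$ is the union of the variable sets of some lower branches, computing functions $g_1,\dots,g_r$. Each of these branches contains an element of $R_1$, on which $f_2$ depends. So each $g_i$ stays nonconstant under the constants defining $f_2$.

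Write $f(\mathbf a,\mathbf b)=F(h(\mathbf a),\mathbf b)$, where $\mathbf a$ and $\mathbf b$ assign values to $V_1$ and $V_2\setminus\{o\}$. For any $\mathbf a$, there is an $\mathbf a'$ that agrees with the constants of $f_2$ and gives the same values to $g_1,\dots,g_r$. Hence, for all $\mathbf b$,
$$g(\mathbf a,\mathbf b)=g(\mathbf a',\mathbf b)=F(h(\mathbf a'),\mathbf b).$$
Since $f_1$ depends on $V_1$, some $\mathbf b$ agreeing with the constants of $f_1$ has $F(0,\mathbf b)\ne F(1,\mathbf b)$. For this $\mathbf b$ we also have $g(\mathbf a,\mathbf b)=f(\mathbf a,\mathbf b)$, which forces $h(\mathbf a')=h(\mathbf a)$. Therefore $g=f$. ∎

Let $w_r(v)$ be the number of walks of length $r$ from a node $v$ of $T_f$.

*Lemma 9:* $L(f)\le4^l\sum_vw_{l+1}(v)^l$.

*Proof:* For a connected set $S$ of internal nodes, let $N(S)$ be the set of internal nodes within distance $l$ of $S$. If removing an edge splits $S$ into $S_1$ and $S_2$, then Lemma 8, applied to $f_{N(S)}$ and this edge, gives
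$$L(f_{N(S)})\le L(f_{N(S_1)})+L(f_{N(S_2)}).$$
By induction, $L(f)\le\sum_vL(f_{N(\{v\})})$, where $v$ runs over the internal nodes. The variables of $f_{N(\{v\})}$ correspond to distinct nodes within distance $l+1$ of $v$. There are at most $w_l(v)+w_{l+1}(v)\le2w_{l+1}(v)$ such nodes. It remains to apply Chistikov's bound to each term. ∎

The last ingredient is a counting argument in the spirit of [17, Lemma 3].

*Lemma 10:* Under the conditions of Theorem 3, for every fixed $q\ge1$ almost all read-once functions $f$ over $B$ satisfy $\sum_{v\in T_f}(\deg v)^q=O(n)$.

*Proof:* Let $k>\max(l,5)$, and let $N_k$ be the number of nodes of degree $k$. A prime function of $k$ variables is not read-once over $B_l$. So each of these nodes computes $h_1\circ\dots\circ h_k$ with $\circ\in\{\wedge,\vee,\oplus\}$.

Split $h_2,\dots,h_k$ into two unordered groups of at least two functions each. This can be done in $2^{k-2}-k\ge2^{k-3}$ ways. Replace the node by $h_1\circ(h'*h'')$, where $h'$ and $h''$ combine the two groups by $\circ$. Here $*$ is $\wedge$ if $\circ$ is $\vee$, and $*$ is $\vee$ otherwise.

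Equal symbols remain non-adjacent, so different splittings give different functions, by Kuznetsov's theorem. The new functions are read-once over $B$, because each gate other than $*$ is a projection of $f$ up to negations.

If $N_k\ge m$, perform this operation at $m$ chosen nodes of degree $k$. This yields at least $2^{(k-3)m}$ functions. Conversely, $f$ is recovered from a fixed tree of any resulting function by selecting $m$ binary nodes and putting one of the 16 binary functions at each. Double counting gives
$$\mathbf P(N_k\ge m)\le\binom nm16^m\,2^{-(k-3)m}\le\left(\frac{e\,2^{7-k}n}m\right)^m.$$

For $k\le2\log_2n$ take $m=\lceil e^22^{7-k}n+\ln n\rceil$, which makes this bound at most $1/n$. For larger $k$ take $m=1$. The resulting probabilities sum to $o(1)$. Outside these events, $\sum_kk^qN_k=O(n)$. ∎

*Proof of Theorem 3:* By Lemma 9, it suffices to show that $\sum_vw_r(v)^q=O(n)$ for almost all $f$, for all fixed $r,q\ge1$. For $r=1$ this follows from Lemma 10. The induction step is a crude form of Sidorenko's inequality [13]. Writing $u\sim v$ for adjacency, we have
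$$\sum_vw_{r+1}(v)^q\le\sum_v\sum_{u\sim v}w_1(v)^{q-1}w_r(u)^q\le\sum_vw_1(v)^{2q-1}+\sum_uw_r(u)^{2q+1}.$$
The first inequality is Hölder's. The second uses $ab\le a^2+b^2$ and $w_1(u)\le w_r(u)$. ∎

## VI. Discussion

A typical cograph needs about $2.63$ questions per vertex, against about 2 for the easiest cographs. By Theorems 1 and 2, the average complexity is also asymptotic to $\mu n$. The logarithmic factor in [17] comes from bounding every degree in the cotree by the maximum degree.

The shape of $\psi$ reflects the interaction of adjacent nodes in (1). A single node of degree about $\sqrt{2x}$ produces an excess $x$, but at a cost of order $\sqrt x\ln x$ in the exponent. It is cheaper to use a node of smaller degree whose children have about $\ln x/(2\ln\ln x)$ children each. Lemmas 1 and 2 show that no other block does asymptotically better.

Two questions are not settled here. First, like [17], we count cographs on a fixed vertex set, and counting up to isomorphism would require a separate analysis. Second, Corollary 1 and Theorem 3 are upper bounds only. One input vector can probe several parts of a formula at once, so the linear lower bound for cographs does not automatically carry over to read-once functions.
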